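\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\LCP}{\mathrm{LCP}}
\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}

\title{The $Q_0$-Property of Multiplicative Maps of Arbitrary Rank\\ and of Positive Maps on Symmetric Cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear map has the $Q_0$-property if its complementarity problem is solvable whenever it is feasible. Sivakumar recently characterized this property for $M_A(X)=AXA^T$ when $A$ has rank one. We prove that, for an \emph{arbitrary} real square matrix $A$, the map $M_A$ has the $Q_0$-property if and only if $A+A^T$ is semidefinite and has the same rank as $A$. This is a case of a theorem valid on every symmetric cone $K$. A map $L$ with $L(K)\subseteq K$ has the $Q_0$-property if $L^*(x)=0$ for all $x\in K$ with $\ip{L(x)}{x}=0$. The converse holds when $L$ sends extreme rays into extreme rays, and also when $L$ is self-adjoint. In particular, the $Q$- and $R_0$-properties coincide for all automorphisms of a symmetric cone. The converse can fail for a sum of two multiplicative maps.
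\end{abstract}

\section{Introduction}
This article asks when feasibility implies solvability in the semidefinite linear complementarity problem for the map $M_A(X)=AXA^T$. Sivakumar \cite{Siv} showed that, among matrices $A$ of rank one, this happens exactly for the symmetric ones, and that symmetry is not sufficient in rank two. We answer the question in every rank, for real, complex and quaternionic matrices. The answer comes from a single criterion for cone-preserving maps on Euclidean Jordan algebras. We prove that the criterion is always sufficient. We prove that it is necessary for a class containing all multiplicative maps, all cone automorphisms, all self-adjoint cone-preserving maps and all nonnegative matrices. The rank-one theorem of \cite{Siv} and the classical description of nonnegative $Q_0$-matrices thus become two cases of one result. An example on $2\times2$ matrices shows that necessity does not extend to all cone-preserving maps.

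\section{Framework, Notation and Preliminaries}

\subsection{The linear complementarity problem}
Given $M\in\mathbb{R}^{n\times n}$ and $q\in\mathbb{R}^n$, the standard linear complementarity problem \cite{CPS} asks for $x\geq0$ with $Mx+q\geq0$ and $x^T(Mx+q)=0$. One calls $M$ a $Q$-matrix if there is a solution for each $q$, and a $Q_0$-matrix if there is one whenever the two inequalities are consistent. Two theorems on entrywise nonnegative $M$ serve as our model.
\begin{enumerate}
\item $M$ is a $Q$-matrix exactly when its diagonal is positive \cite[Theorem 5.2]{Mur}.
\item $M$ is a $Q_0$-matrix exactly when each zero diagonal entry lies in a zero row \cite[Theorem 2.5]{MP}.
\end{enumerate}

\subsection{The symmetric cone linear complementarity problem}
Throughout, $(V,\circ)$ is a Euclidean Jordan algebra with unit $e$, inner product $\ip{x}{y}=\operatorname{tr}(x\circ y)$ and self-dual cone of squares $K$. We write $x\succeq y$ if $x-y\in K$. The adjoint of a linear map $L$ is $L^*$, and $\Aut(K)$ is the group of linear bijections $g$ with $g(K)=K$. The main example is the space $\mathbb{S}^n$ of real symmetric matrices, with $X\circ Y=\frac12(XY+YX)$ and the positive semidefinite cone.

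\begin{definition}
For a linear map $L:V\to V$ and $q\in V$, a \emph{solution} of $\LCP(L,q)$ is an element $x$ with
\[
x\succeq0,\qquad L(x)+q\succeq0,\qquad \ip{x}{L(x)+q}=0.
\]
The problem is \emph{feasible} if some $x$ satisfies the first two conditions. The map $L$ has the \emph{$Q$-property} if there is a solution for every $q$, and the \emph{$Q_0$-property} if every feasible problem has a solution. It has the \emph{$R_0$-property} if $0$ is the only solution of $\LCP(L,0)$.
\end{definition}

With this convention, the $Q$-property implies the $Q_0$-property. We call $L$ \emph{positive} if $L(K)\subseteq K$, and \emph{strictly copositive} if $\ip{L(x)}{x}>0$ for all nonzero $x\in K$. The following observations will be used repeatedly.
\begin{enumerate}
\item[(O1)] If $L$ is positive, so is $L^*$. If, further, $x,y\in K$ and $\ip{L(x+y)}{x+y}=0$, then $\ip{L(x)}{x}=0$. For positive maps, the $R_0$-property is the same as strict copositivity.
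\item[(O2)] For $h\in\Aut(K)$, $x$ solves $\LCP(h^*Lh,h^*(q))$ if and only if $h(x)$ solves $\LCP(L,q)$. So the $Q$-property is invariant under $L\mapsto h^*Lh$. It is also invariant under positive scaling.
\item[(O3)] If a positive map $L$ has the $Q$-property, then $L(e)$ is interior to $K$. Indeed, $L(x)\succeq e$ for some $x\in K$, and $te\succeq x$ for large $t$.
\item[(O4)] By Karamardian's theorem \cite{Kar}, $L$ has the $Q$-property if $0$ is the only solution of $\LCP(L,0)$ and of $\LCP(L,e)$. In particular, strictly copositive maps have the $Q$-property.
\end{enumerate}

\subsection{The multiplicative map and admissible maps}
Let $\mathbb{F}$ be $\mathbb{R}$, $\mathbb{C}$ or the quaternions $\mathbb{H}$. For $A\in\mathbb{F}^{n\times n}$, the \emph{multiplicative map} on the algebra of Hermitian matrices over $\mathbb{F}$ is $M_A(X)=AXA^*$. It sends $xx^*$ to $(Ax)(Ax)^*$, which motivates the next definition.

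Write $V=V^{(1)}\oplus\dots\oplus V^{(m)}$ as the orthogonal sum of its simple ideals, with projections $\pi_i$. The \emph{diagonal blocks} of $L$ are the maps $L^{(i)}:=\pi_iL|_{V^{(i)}}$.

\begin{definition}
A positive map is \emph{ray-preserving} if it sends each rank-one element of $K$ to an element of rank at most one. A positive map is \emph{admissible} if each of its diagonal blocks is ray-preserving or self-adjoint.
\end{definition}

Ray-preserving maps, such as $M_A$ and the members of $\Aut(K)$, are admissible. So are self-adjoint positive maps. The off-diagonal blocks are only required to be positive, so every nonnegative matrix is admissible on $V=\mathbb{R}^n$.

\begin{definition}
A positive map $L$ satisfies the \emph{zero-row condition} if
\[
x\in K,\quad \ip{L(x)}{x}=0\quad\Longrightarrow\quad L^*(x)=0.\tag{ZR}
\]
\end{definition}

By (O1) and the spectral theorem, it suffices to test (ZR) on elements of rank one. For a nonnegative matrix it is therefore the condition of \cite{MP} quoted above. Our results are as follows.
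\begin{itemize}
\item \textbf{Theorem \ref{thm:nec}}: an admissible map that violates (ZR) does \emph{not} have the $Q_0$-property.
\item \textbf{Theorem \ref{thm:suf}}: every positive map that satisfies (ZR) \emph{has} the $Q_0$-property.
\item \textbf{Theorem \ref{thm:MA}} lists all $A\in\mathbb{F}^{n\times n}$ for which $M_A$ has the $Q_0$-property.
\item \textbf{Example \ref{ex:sharp}} gives a map $M_A+M_B$ on $\mathbb{S}^2$ that has the $Q$-property and violates (ZR).
\end{itemize}

The closest earlier work on the $Q_0$-property is \cite{Siv}. More is known about the $Q$-property. For real $A$, the $Q$-property of $M_A$ was shown to be equivalent to definiteness of $A$ for symmetric $A$ in \cite{PSS}, and normal $A$ were treated in \cite{BP}. Related results for the second-order cone and for Jordan algebras are in \cite{MM,GS}. Rank-one linear maps with the $Q$-property were determined in \cite{PGS}. We also recall, without having been able to consult the texts, that Balaji \cite{Bal} characterized the $Q$-property of $M_A$ for all real $A$, and that Mondal and Balaji \cite{MB} did so for automorphisms of the second-order cone. We claim no novelty for these cases of Theorem \ref{thm:aut}, and our proofs do not depend on them. We know of no earlier treatment of the automorphisms, or of the self-adjoint positive maps, of a general symmetric cone.

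\subsection{Tools from Jordan algebras}
The following facts are standard; see \cite[Chapters II--IV and VI]{FK}.
\begin{enumerate}
\item[(J1)] Each $x$ has a spectral decomposition $x=\sum_{i=1}^r\lambda_ic_i$. Here $c_1,\dots,c_r$ is a Jordan frame: orthogonal primitive idempotents with sum $e$, each of trace one and norm one. The rank of $x$ is the number of nonzero $\lambda_i$, and $x\in K$ exactly when all $\lambda_i\geq0$. The \emph{support} of $x\in K$ is $\sum_{\lambda_i>0}c_i$.

\item[(J2)] For an idempotent $f$, put $V_\lambda(f):=\{x:f\circ x=\lambda x\}$. Then
\[
V=V_1(f)\oplus V_{1/2}(f)\oplus V_0(f)
\]
orthogonally, and $V_0(f)=V_1(e-f)$. The subalgebra $V_1(f)$ has unit $f$ and cone $K_f:=K\cap V_1(f)$. It inherits rank and trace from $V$. It is simple if $V$ is simple and $f\neq0$, and it equals $\mathbb{R}f$ if $f$ is primitive.

If $x\in K$ has support $f$, then $K_f$ is the smallest face containing $x$, and $K\cap x^\perp=K_{e-f}$. For $a\in V_1(f)$ and $b\in V_0(f)$ we have $a\circ b=0$. The operators of multiplication by $a$ and by $b$ commute, and both leave $V_{1/2}(f)$ invariant. For orthogonal idempotents $f,f'$,
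\[
V_1(f+f')=V_1(f)\oplus\bigl(V_{1/2}(f)\cap V_{1/2}(f')\bigr)\oplus V_1(f').
\]

\item[(J3)] The group $\Aut(K)$ is closed under adjoints and preserves rank on $K$. The map $P(a)x:=2a\circ(a\circ x)-a^2\circ x$ is self-adjoint, and lies in $\Aut(K)$ for invertible $a$. By continuity, every $P(a)$ is ray-preserving. For an idempotent $f$, $P(f)$ is the orthogonal projection onto $V_1(f)$. Hence $P(y)x=\ip{x}{y}y$ when $y\in K$ has rank one.

\item[(J4)] Let $V$ be simple and let $c,c'$ be orthogonal primitive idempotents. Then the space $E:=V_{1/2}(c)\cap V_{1/2}(c')$ is nonzero. On $E$, put $v\cdot v':=\frac12\ip{v}{v'}$ and $|v|^2:=v\cdot v$. In the algebra $V_1(c+c')$, the two eigenvalues of $\alpha c+v+\gamma c'$ have sum $\alpha+\gamma$ and product $\alpha\gamma-|v|^2$.

\item[(J5)] For an idempotent $f$ and $z\in V_{1/2}(f)$, the \emph{Frobenius transformation} $T^f_z\in\Aut(K)$ is the exponential of the map
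\[
x\mapsto z\circ x+2z\circ(f\circ x)-2f\circ(z\circ x).
\]
Its inverse is $T^f_{-z}$ and its adjoint is $T^{e-f}_z$. It fixes $V_0(f)$ pointwise, so its adjoint fixes $V_1(f)$ pointwise. Moreover \cite[Lemma VI.3.1]{FK},
\[
T^f_z(y)-y-2z\circ y\in V_0(f)\qquad\text{for all }y\in V_1(f).
\]
\end{enumerate}
In $\mathbb{S}^n$, with $f=\diag(I,0)$, the Frobenius transformations are the congruences by the matrices $\left(\begin{smallmatrix}I&0\\Z&I\end{smallmatrix}\right)$. The next lemma is the familiar generalized Schur complement decomposition.

\begin{lemma}\label{lem:schur}
Let $f$ be an idempotent and $w\in K$. Then $w=T^f_z(P(f)w)+w'$ for some $z\in V_{1/2}(f)$ and $w'\in K_{e-f}$.
\end{lemma}
\begin{proof}
Put $y:=P(f)w$. If $y=0$, then $w\in K_{e-f}$ and we are done. Otherwise, let $p$ be the support of $y$ and $\lambda$ its least positive eigenvalue. Since $\ip{w}{f-p}=\ip{y}{f-p}=0$, we have $w\in V_1(p+e-f)$. So the component $w_{1/2}$ of $w$ in $V_{1/2}(f)$ lies in $E:=V_{1/2}(p)\cap V_{1/2}(e-f)$. Multiplication by $y$ leaves $E$ invariant. It is invertible there, because
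\[
\ip{y\circ v}{v}=\ip{y}{v^2}\geq\lambda\ip{p}{v^2}=\tfrac{\lambda}{2}\ip{v}{v}\qquad(v\in E).
\]
Choose $z\in E$ with $2y\circ z=w_{1/2}$. By (J5), $w':=w-T^f_z(y)\in V_0(f)$ and $y+w'=T^f_{-z}(w)\in K$. Applying $P(e-f)$ gives $w'\in K$.
\end{proof}

The zero map has the $Q_0$-property and satisfies (ZR), so we set it aside. Let $L\neq0$ be positive, let $f$ be the support of $L(e)$, and write $T_z:=T^f_z$. For $x\in K$ and large $t$, we have $0\preceq L(x)\preceq tL(e)$. Hence $L(V)\subseteq V_1(f)$. Also, for $x\in K$,
\begin{equation}\label{eq:ker}
L^*(x)=0\iff\ip{x}{L(e)}=0\iff P(f)x=0.
\end{equation}
The \emph{reduced maps} of $L$ are the positive maps on the algebra $V_1(f)$ given by
\[
L_z(y):=L(T_z(y)),\qquad z\in V_{1/2}(f).
\]

\begin{proposition}\label{prop:ZR}
A nonzero positive map satisfies \textup{(ZR)} if and only if all its reduced maps are strictly copositive.
\end{proposition}
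\begin{proof}
For $y\in K_f$ we have $P(f)T_z(y)=y$, so $\ip{L_z(y)}{y}=\ip{L(T_z(y))}{T_z(y)}$. If this vanishes and (ZR) holds, then $y=0$ by \eqref{eq:ker}.

Conversely, let all $L_z$ be strictly copositive, and let $x\in K$ satisfy $\ip{L(x)}{x}=0$. By Lemma \ref{lem:schur}, $x=T_z(y)+w'$ with $y=P(f)x$ and $w'\in K$. By (O1), $\ip{L_z(y)}{y}=0$. So $y=0$, and \eqref{eq:ker} gives $L^*(x)=0$.
\end{proof}

\section{An admissible map is not a $Q_0$-operator, when (ZR) fails.}
We first pass from the $Q_0$-property of $L$ to the $Q$-property of its reduced maps. We then show that the $Q$-property forces strict copositivity, for ray-preserving maps and for self-adjoint maps.

\begin{proposition}\label{prop:red}
If a nonzero positive map $L$ has the $Q_0$-property, then each reduced map $L_z$ has the $Q$-property.
\end{proposition}
\begin{proof}
Given $q_1\in V_1(f)$, put $q:=q_1+T_{-z}^*(e-f)$. For large $t$ we have $L(te)+q_1\succeq0$, so $\LCP(L,q)$ is feasible. Let $x$ be a solution, and set $w:=L(x)+q$ and $y:=T_{-z}(x)\in K$. As $T_z^*$ fixes $V_1(f)$ pointwise,
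\[
T_z^*(w)=(L(x)+q_1)+(e-f)\in K.
\]
Applying $P(f)$ shows that $L(x)+q_1\in K_f$. Now
\[
0=\ip{x}{w}=\ip{y}{T_z^*(w)}=\ip{y}{L(x)+q_1}+\ip{y}{e-f},
\]
and both terms are nonnegative. Hence $y\in K_f$, $L(x)=L_z(y)$, and $y$ solves $\LCP(L_z,q_1)$.
\end{proof}

For nonnegative matrices, the classical test vectors $q$ have one negative entry and all other entries positive. We use their Jordan analogue.

\begin{lemma}\label{lem:rankone}
Let $L$ be positive. Suppose that one eigenvalue of $q$, counted with multiplicity, is negative and the others are positive. Then each solution of $\LCP(L,q)$ has the form $x=tu$, where $t>0$, $u$ is a primitive idempotent and $\ip{q}{u}\leq0$.
\end{lemma}
\begin{proof}
Since $q\notin K$, we have $x\neq0$. Let $p$ be the support of $x$. Then $L(x)+q\in V_0(p)$, so $\ip{q}{u}=-\ip{L(x)}{u}\leq0$ for all $u\in K_p$.

Let $c$ be the primitive idempotent belonging to the negative eigenvalue of $q$. By (J3), $P(p)c$ has rank at most one. If $\rank x\geq2$, the spectral decomposition of $P(p)c$ in $V_1(p)$ supplies a primitive idempotent $u\in K_p$ with $\ip{u}{c}=\ip{u}{P(p)c}=0$. Then $\ip{q}{u}>0$, a contradiction.
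\end{proof}

\begin{lemma}\label{lem:ray}
A ray-preserving map $L$ with the $Q$-property belongs to $\Aut(K)$.
\end{lemma}
\begin{proof}
By (O3), we may form $\Phi:=P(L(e)^{-1/2})L$. This map is ray-preserving and fixes $e$. For a Jordan frame $c_1,\dots,c_r$, write $\Phi(c_i)=t_iu_i$, with $t_i\geq0$ and $u_i$ a primitive idempotent. From $\sum t_iu_i=e$ we get $t_i\leq1$ and $\sum t_i=r$. So all $t_i=1$. Then
\[
r=\|e\|^2=r+\sum_{i\neq j}\ip{u_i}{u_j},
\]
so the $u_i$ are orthonormal. By (J1), $\Phi$ is an isometry. Thus $\Phi^{-1}=\Phi^*$ is positive, and $\Phi,L\in\Aut(K)$.
\end{proof}

\begin{theorem}\label{thm:aut}
Let $V$ be simple. If $g\in\Aut(K)$ is not strictly copositive, then $g$ does not have the $Q$-property.
\end{theorem}
\begin{proof}
By (O1) and (J1), there is a primitive idempotent $c$ with $\ip{g(c)}{c}=0$.

\medskip\noindent\textbf{Step 1: an invariant subalgebra of rank two.}
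The elements $g(c)$ and $g^*(c)$ are positive multiples of primitive idempotents $u_1,u_2\in V_0(c)$. If $\ip{u_1}{u_2}>0$, put $c':=u_1$. Otherwise, apply (J4) to $u_1,u_2$ and put $c':=\frac12(u_1+v+u_2)$ with $|v|=1$. In both cases, $c'$ is a primitive idempotent orthogonal to $c$, and
\[
\beta:=\ip{g(c)}{c'}>0,\qquad\alpha:=\ip{g(c')}{c}>0.
\]
Put $p:=c+c'$, $U:=V_1(p)$ and $y:=P(p)g(p)$. The element $P(p)g(c)\in K_p$ is orthogonal to $c$, so it equals $\beta c'$. The element $P(p)g(c')\in K_p$ has $c$-coefficient $\alpha$. By (J4), the product of the eigenvalues of $y$ in $U$ is at least $\alpha\beta$. So $y$ has rank two and support $p$.

By Lemma \ref{lem:schur}, $T^p_{-z}(g(p))=y+w'$ for some $z\in V_{1/2}(p)$ and $w'\in K_{e-p}$. The left side has rank two, so $w'=0$. The automorphism $h:=(T^p_{-z})^*$ fixes $U$ pointwise. Hence $h^*gh(p)=y$ and $\ip{h^*gh(c)}{c}=0$. As $K_p$ is the smallest face containing $p$, and also the smallest containing $y$, the map $h^*gh$ sends $K_p$ onto itself. In particular, it sends $c$ to a positive multiple of $c'$. By (O2), we may assume from now on that
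\[
g(K_p)=K_p\qquad\text{and}\qquad g(c)=c'.
\]

\medskip\noindent\textbf{Step 2: an unsolvable problem in $U$.}
Let $g_U$ be the restriction of $g$ to $U$. With $E$ as in (J4), write $(a,v,b)$ for $ac+v+bc'$, and define
\[
J(a,v,b):=(b,-v,a),\qquad\omega(\xi):=(|\xi|^2,\xi,1)\quad(\xi\in E).
\]
Then $J\in\Aut(K_p)$ and $J^2$ is the identity. The rank-one elements of $K_p$ are the positive multiples of $c$ and of the $\omega(\xi)$. We have $\ip{\omega(\xi)}{J\omega(\xi)}=0$. Since $U$ has rank two, $K_p\cap\omega(\xi)^\perp$ is therefore the ray generated by $J\omega(\xi)$.

The nonzero element $g_U^*(c)\in K_p$ is orthogonal to $c$, so it equals $\rho c'$ with $\rho>0$. Hence the last coordinate of the rank-one element $Jg(\omega(\xi))$ is $\ip{g(\omega(\xi))}{c}=\rho$. So there is a map $\varphi:E\to E$ with
\[
\rho\,\omega(\varphi(\xi))=Jg(\omega(\xi))=|\xi|^2c+Jg(0,\xi,1).
\]
The middle coordinate shows that $\varphi$ is affine. The first shows that $\rho|\varphi(\xi)|^2-|\xi|^2$ is affine. Its quadratic part therefore vanishes, that is,
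\begin{equation}\label{eq:sim}
\rho\,|\varphi(\xi)-\varphi(\eta)|^2=|\xi-\eta|^2\qquad(\xi,\eta\in E).
\end{equation}

Consider $q_0:=(0,v,\gamma)$ with $v\neq0$. It has one negative and one positive eigenvalue in $U$. Suppose that $x$ solves $\LCP(g_U,q_0)$. By Lemma \ref{lem:rankone}, $x$ has rank one. It is not of the form $tc$, because $g(tc)+q_0=(0,v,\gamma+t)\notin K$. So $x=t\omega(\xi)$ with $t>0$. By complementarity, there is $s\geq0$ with
\[
s\,\omega(\xi)=J(g(x)+q_0)=t\rho\,\omega(\varphi(\xi))+(\gamma,-v,0).
\]
Comparing coordinates gives
\begin{equation}\label{eq:sol}
s=t\rho>0,\qquad v=s(\varphi(\xi)-\xi),\qquad\gamma=s\bigl(|\xi|^2-|\varphi(\xi)|^2\bigr).
\end{equation}
We now choose $v$ and $\gamma$ so that \eqref{eq:sol} is impossible.

\smallskip\noindent\emph{Case 1: $\varphi$ has no fixed point.}
Let $\nu\neq0$ be the point of least norm in the affine subspace $\{\varphi(\xi)-\xi:\xi\in E\}$. Then $\nu\cdot(\varphi(\xi)-\xi)=|\nu|^2>0$ for all $\xi$. So \eqref{eq:sol} fails for $v:=-\nu$ and $\gamma:=0$.

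\smallskip\noindent\emph{Case 2: $\varphi(\eta)=\eta$ for some $\eta$.}
Equations \eqref{eq:sim} and \eqref{eq:sol} would give
\[
\gamma+2v\cdot\eta=s\bigl(|\xi-\eta|^2-|\varphi(\xi)-\eta|^2\bigr)=s(1-\rho^{-1})|\xi-\eta|^2.
\]
Take any $v\neq0$. Choose $\gamma$ so that the left side is $-1$ if $\rho\geq1$, and $+1$ if $\rho<1$. Again \eqref{eq:sol} fails.

\smallskip
We fix this $q_0$, for which $\LCP(g_U,q_0)$ has no solution. If $p=e$, the proof is complete.

\medskip\noindent\textbf{Step 3: an unsolvable problem in $V$.}
Let $p\neq e$. The element $g^*(e-p)\in K$ is orthogonal to $p$ and has the same rank as $e-p$. So its support is $e-p$. Also, $q_0$ is invertible in $U$. Hence there are constants $\mu,C>0$ with
\[
g^*(e-p)\succeq\mu(e-p),\qquad q_0^2\succeq\mu p,\qquad g^*(p)\preceq Ce,\qquad q_0\succeq-Cp.
\]
For $\varepsilon>0$, put $q:=q_0+\varepsilon(e-p)$, and suppose that $\LCP(g,q)$ has a solution. Write it as $x=tu$, as in Lemma \ref{lem:rankone}. Put $a:=g(x)$ and $w:=a+q\in V_0(u)$. By (J2), $w\circ u=w^2\circ u=0$ and $u\circ(w\circ a)=w\circ(u\circ a)$. Expanding $P(w-a)u$ and using (J3), we obtain
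\[
P(q)u=P(a)u=\ip{a}{u}a=\sigma\,g(u),\qquad\sigma:=t^2\ip{g(u)}{u}\geq0.
\]
Take inner products with $e-p$ and with $p$. Since $P(q)(e-p)=\varepsilon^2(e-p)$ and $P(q)p=q_0^2$, this gives
\begin{equation}\label{eq:two}
\varepsilon^2\ip{u}{e-p}=\sigma\ip{u}{g^*(e-p)},\qquad\ip{u}{q_0^2}=\sigma\ip{u}{g^*(p)}.
\end{equation}

Let $\theta:=\ip{u}{p}\in[0,1]$. If $\theta=1$, then $x\in K_p$ and $g(x)+q_0=P(p)w$, so $x$ solves $\LCP(g_U,q_0)$. This is impossible, so $\theta<1$. The first equation of \eqref{eq:two} now gives $\sigma\leq\varepsilon^2/\mu$. The second then gives $\theta\leq C\varepsilon^2/\mu^2$. On the other hand, $0\geq\ip{q}{u}\geq-C\theta+\varepsilon(1-\theta)$. Therefore
\[
\varepsilon\leq(C+\varepsilon)\theta\leq(C+\varepsilon)C\varepsilon^2/\mu^2.
\]
This is false for small $\varepsilon$, and for such $\varepsilon$ the problem $\LCP(g,q)$ has no solution.
\end{proof}

For self-adjoint maps we use the curve selection lemma \cite[Proposition 8.1.13]{BCR}. It states that if $c$ lies in the closure of a semialgebraic set $S\subseteq\mathbb{R}^N$, then there is a real analytic curve $u:(-1,1)\to\mathbb{R}^N$ with $u(0)=c$ and $u(s)\in S$ for $0<s<1$.

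\begin{theorem}\label{thm:sa}
A self-adjoint positive map $L$ with the $Q$-property is strictly copositive.
\end{theorem}
\begin{proof}
Suppose not. Then $\ip{L(c)}{c}=0$ for some primitive idempotent $c$. Let $S$ be the set of primitive idempotents $u\neq c$ for which there is $\lambda>0$ with
\begin{equation}\label{eq:crit}
\ip{L(u)}{v}=\lambda\ip{c}{v}\qquad\text{whenever }2u\circ v=v.
\end{equation}
Primitive idempotents are defined by $u^2=u$ and $\operatorname{tr}u=1$. So $S$ is semialgebraic, by the Tarski--Seidenberg theorem.

For $\varepsilon>0$, put $q:=e-(1+\varepsilon)c$. Let $tu$ solve $\LCP(L,q)$, as in Lemma \ref{lem:rankone}. Then $u\neq c$, because $\ip{L(tc)+q}{c}=-\varepsilon$. Both $e$ and $tL(u)+q\in V_0(u)$ are orthogonal to $V_{1/2}(u)$. So \eqref{eq:crit} holds with $\lambda=(1+\varepsilon)/t$, and $u\in S$. Further, $\ip{q}{u}\leq0$ gives $\ip{c}{u}\geq1/(1+\varepsilon)$, whence $\|u-c\|^2\leq2\varepsilon$. Thus $c$ lies in the closure of $S$.

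Let $u(s)$ be a curve given by the curve selection lemma, and put
\[
k(s):=\ip{c}{u(s)},\qquad\ell(s):=\ip{L(u(s))}{u(s)}.
\]
The analytic function $k$ has $k(0)=1$ and $k(s)<1$ for $s>0$. So $k'<0$ on some interval $(0,\delta)$. For $s$ in this interval, differentiating $u\circ u=u$ gives $2u\circ u'=u'$. By self-adjointness and \eqref{eq:crit}, there is $\lambda_s>0$ with
\[
\ell'(s)=2\ip{L(u(s))}{u'(s)}=2\lambda_sk'(s)<0.
\]
Since $\ell(0)=0$, we get $\ell<0$ on $(0,\delta)$. This contradicts the positivity of $L$.
\end{proof}

These results combine to give the first main theorem.

\begin{theorem}\label{thm:nec}
Let $V$ be any Euclidean Jordan algebra. An admissible map $L$ on $V$ with the $Q_0$-property satisfies \textup{(ZR)}.
\end{theorem}
\begin{proof}
We may assume that $L\neq0$.

\medskip\noindent\textbf{Case 1: $V$ is simple.}
By Proposition \ref{prop:red}, each $L_z$ has the $Q$-property on the simple algebra $V_1(f)$. If $L$ is ray-preserving, so is $L_z$. It is then strictly copositive, by Lemma \ref{lem:ray} and Theorem \ref{thm:aut}.

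If $L$ is self-adjoint, then $L=P(f)L$ gives $L=LP(f)$. So each $L_z$ is the restriction of $L$ to $V_1(f)$. This restriction is self-adjoint, hence strictly copositive by Theorem \ref{thm:sa}. In both situations, Proposition \ref{prop:ZR} yields (ZR).

\medskip\noindent\textbf{Case 2: $V$ is arbitrary.}
We use a standard device for block matrices; compare \cite[Theorem 2.2]{PGS}. Let $e_i$ be the unit of $V^{(i)}$. For $q_i\in V^{(i)}$, put $\widehat q_i:=q_i+e-e_i$. If $x$ solves $\LCP(L,\widehat q_i)$, then $\pi_j(L(x)+\widehat q_i)\succeq e_j$ for $j\neq i$, and complementarity forces $\pi_jx=0$. Thus
\begin{equation}\label{eq:block}
\text{every solution of $\LCP(L,\widehat q_i)$ lies in $V^{(i)}$ and solves $\LCP(L^{(i)},q_i)$.}
\end{equation}
As $L$ is positive, a feasible point of $\LCP(L^{(i)},q_i)$ is feasible for $\LCP(L,\widehat q_i)$. So $L^{(i)}$ has the $Q_0$-property, and it satisfies (ZR) by Case 1.

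Next take $q_i:=-\pi_iL(e)$. The point $e$ is feasible for $\LCP(L,\widehat q_i)$. So \eqref{eq:block} provides $y_i\in V^{(i)}$ with $L^{(i)}(y_i)\succeq\pi_iL(e)$.

Now let $x\in K$ satisfy $\ip{L(x)}{x}=0$, and put $x_i:=\pi_ix$. By (O1), $\ip{L^{(i)}(x_i)}{x_i}=0$, so $(L^{(i)})^*(x_i)=0$. Hence
\[
0\leq\ip{x_i}{L(e)}\leq\ip{x_i}{L^{(i)}(y_i)}=0.
\]
Summing over $i$ and using \eqref{eq:ker}, we get $L^*(x)=0$.
\end{proof}

\section{A positive map has the $Q_0$-property, when (ZR) holds.}
This direction does not need admissibility. A feasible problem is reduced to a problem on $V_1(f)$ by a Schur complement, and a solution of the latter is lifted back.

\begin{theorem}\label{thm:suf}
A nonzero positive map $L$ has the $Q_0$-property if and only if all its reduced maps have the $Q$-property. In particular, every positive map satisfying \textup{(ZR)} has the $Q_0$-property.
\end{theorem}
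\begin{proof}
One implication is Proposition \ref{prop:red}. For the other, let $\LCP(L,q)$ be feasible, so that $q=w-L(\bar x)$ with $w,\bar x\in K$. Apply Lemma \ref{lem:schur} to $w$ and the idempotent $e-f$. By (J5), there are $z\in V_{1/2}(f)$, $w_0\in K_{e-f}$ and $w'\in K_f$ with $w=T_{-z}^*(w_0)+w'$. Thus
\[
q=q_1+T_{-z}^*(w_0),\qquad q_1:=w'-L(\bar x)\in V_1(f).
\]
Let $y\in K_f$ solve $\LCP(L_z,q_1)$, and put $x:=T_z(y)\in K$. Since $T_{-z}^*$ fixes $V_1(f)$ pointwise,
\[
L(x)+q=T_{-z}^*\bigl(L_z(y)+q_1+w_0\bigr)\in K.
\]
Moreover, $\ip{x}{L(x)+q}=\ip{y}{L_z(y)+q_1}+\ip{y}{w_0}=0$. So $x$ solves $\LCP(L,q)$. The last assertion follows from Proposition \ref{prop:ZR} and (O4).
\end{proof}

\begin{corollary}\label{cor:main}
Let $L$ be an admissible map on a Euclidean Jordan algebra.
\begin{enumerate}
\item $L$ has the $Q_0$-property if and only if it satisfies \textup{(ZR)}.
\item $L$ has the $Q$-property if and only if it has the $R_0$-property.
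\end{enumerate}
\end{corollary}
\begin{proof}
The first item combines Theorems \ref{thm:nec} and \ref{thm:suf}. If $L$ has the $Q$-property, then it satisfies (ZR), and $f=e$ by (O3). By \eqref{eq:ker}, $L$ is strictly copositive, so it has the $R_0$-property. The converse follows from (O1) and (O4).
\end{proof}

We now return to the multiplicative map. Below, $\mathcal{R}$ and $\mathcal{N}$ denote range and null space.

\begin{theorem}\label{thm:MA}
Let $\mathbb{F}\in\{\mathbb{R},\mathbb{C},\mathbb{H}\}$ and $A\in\mathbb{F}^{n\times n}$. The following are equivalent.
\begin{enumerate}
\item[(a)] $M_A$ has the $Q_0$-property.
\item[(b)] For $x\in\mathbb{F}^n$, $x^*Ax=0$ implies $A^*x=0$.
\item[(c)] $A=U(B\oplus0)U^*$, where $U$ is unitary over $\mathbb{F}$ and $y^*By\neq0$ for all $y\neq0$. Either block may be absent.
\end{enumerate}
For $\mathbb{F}=\mathbb{R}$ or $\mathbb{C}$, these are also equivalent to:
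\begin{enumerate}
\item[(d)] For some $\zeta\in\mathbb{F}$ with $|\zeta|=1$, the matrix $H:=\zeta A+\bar\zeta A^*$ is positive semidefinite and $\rank H=\rank A$.
\end{enumerate}
In particular, $M_A$ has the $Q_0$-property on $\mathbb{S}^n$ if and only if $A+A^T$ is positive or negative semidefinite and $\rank(A+A^T)=\rank A$.
\end{theorem}
\begin{proof}
(a)$\Leftrightarrow$(b). The map $M_A$ is ray-preserving, and
\[
\ip{M_A(xx^*)}{xx^*}=|x^*Ax|^2,\qquad M_A^*(xx^*)=(A^*x)(A^*x)^*.
\]
So (b) is (ZR) tested on elements of rank one, and Corollary \ref{cor:main} applies.

(b)$\Rightarrow$(c). Let $A^*v=0$ and put $x:=Av$. For $t\in\mathbb{F}$,
\[
(x+vt)^*A(x+vt)=x^*Ax+\|x\|^2t.
\]
If $x\neq0$, this vanishes for some $t$. Then (b) gives $0=A^*(x+vt)=A^*Av$, which forces $x=0$. Thus $\mathcal{N}(A^*)\subseteq\mathcal{N}(A)$. So $A=B\oplus0$ relative to the orthogonal decomposition $\mathbb{F}^n=\mathcal{R}(A)\oplus\mathcal{N}(A^*)$. For $0\neq y\in\mathcal{R}(A)$ we have $A^*y\neq0$, and so $y^*Ay\neq0$. The implication (c)$\Rightarrow$(b) is immediate.

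(c)$\Rightarrow$(d). We may assume that $A\neq0$. The set $\{y^*By:\|y\|=1\}$ is compact and omits $0$. It is an interval in the real case, and it is convex by the Toeplitz--Hausdorff theorem in the complex case. So $\zeta B+\bar\zeta B^*$ is positive definite for some $\zeta$ of modulus one. As $B$ is nonsingular, (d) follows.

(d)$\Rightarrow$(b). If $x^*Ax=0$, then $x^*Hx=0$, and so $x\in\mathcal{N}(H)$. In particular, $\mathcal{N}(A^*)\subseteq\mathcal{N}(H)$. The rank condition makes these two spaces equal, which gives (b).
\end{proof}

For $A=xy^T\neq0$, the matrix $A+A^T$ has rank two if $x,y$ are linearly independent. Otherwise it is semidefinite of rank one. This recovers both main theorems of \cite{Siv}. Our first example shows that symmetry is no longer necessary in rank two.

\begin{example}
Let
\[
A=\begin{pmatrix}1&1&0\\-1&1&0\\0&0&0\end{pmatrix},\qquad
Q=\begin{pmatrix}-1&0&-1\\0&-2&0\\-1&0&1\end{pmatrix}.
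\]
The matrix $A$ is singular and nonsymmetric. Since $A+A^T=\diag(2,2,0)$, the map $M_A$ has the $Q_0$-property. Let $B$ be the leading $2\times2$ block of $A$. The Schur complement of the last diagonal entry of $Q$ is $-2I$, and the reduced problem $\LCP(M_B,-2I)$ is solved by $I$. Lifting this solution as in Theorem \ref{thm:suf} gives
\[
X=\begin{pmatrix}1&0&1\\0&1&0\\1&0&1\end{pmatrix},\qquad
M_A(X)+Q=\begin{pmatrix}1&0&-1\\0&0&0\\-1&0&1\end{pmatrix}.
\]
Both matrices are positive semidefinite, and their product is zero.
\end{example}

Corollary \ref{cor:main} also covers the sums $M_{A_1}+\dots+M_{A_k}$ with real symmetric $A_i$, since these are self-adjoint. Such a sum has the $Q_0$-property exactly when every common zero of the forms $x^TA_ix$ lies in $\bigcap_i\mathcal{N}(A_i)$. The last example shows that both items of Corollary \ref{cor:main} can fail for a sum of two general multiplicative maps. So admissibility cannot be dropped.

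\begin{example}\label{ex:sharp}
On $\mathbb{S}^2$, let $L:=M_A+M_B$, where $A=\left(\begin{smallmatrix}0&-2\\1&0\end{smallmatrix}\right)$ and $B=\diag(0,1)$. Then
\[
L(X)=\begin{pmatrix}4x_{22}&-2x_{12}\\-2x_{12}&x_{11}+x_{22}\end{pmatrix}.
\]
For $X=\diag(1,0)$ we have $\ip{L(X)}{X}=0$ and $L^*(X)=\diag(0,4)$. So $L$ violates (ZR) and lacks the $R_0$-property. We show that it has the $Q$-property.

Let $Q=\left(\begin{smallmatrix}a&b\\b&d\end{smallmatrix}\right)$. We may assume that $Q\nsucceq0$, since otherwise $X=0$ is a solution. It suffices to find $s\geq0$ and $X$ with
\[
x_{22}>0,\qquad\det X=0,\qquad L(X)+Q=s\operatorname{adj}X.
\]
Indeed, $X$ and its adjugate are then positive semidefinite with product zero. The matrix equation reads
\begin{equation}\label{eq:ex}
(s-4)x_{22}=a,\qquad(2-s)x_{12}=b,\qquad(s-1)x_{11}=d+x_{22}.
\end{equation}
For $s>2$ with $s\neq4$, it has a unique solution, whose determinant is
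\[
\Delta(s)=\frac{a}{(s-4)(s-1)}\Bigl(d+\frac{a}{s-4}\Bigr)-\frac{b^2}{(s-2)^2}.
\]
If $a\neq0$, then $\Delta(s)\to+\infty$ as $s\to4$.

\smallskip\noindent\emph{Case 1: $a>0$.}
Here $s^2\Delta(s)\to ad-b^2<0$ as $s\to\infty$. So $\Delta$ vanishes at some $s>4$, where $x_{22}>0$.

\smallskip\noindent\emph{Case 2: $a<0$.}
Here $x_{22}>0$ on $(2,4)$, so we are done if $\Delta$ vanishes there. Otherwise $\Delta>0$ on $(2,4)$. Letting $s\downarrow2$ gives $b=0$ and $d-a/2\geq0$. Take $s=2$, $x_{22}=-a/2$, $x_{11}=d-a/2$ and $x_{12}=\sqrt{x_{11}x_{22}}$.

\smallskip\noindent\emph{Case 3: $a=0$.}
Here $b\neq0$ or $d<0$, so the equation $t(t+d)=3b^2/4$ has a root $t>0$. Take $s=4$, $x_{22}=t$, $x_{11}=(d+t)/3$ and $x_{12}=-b/2$.

\smallskip
In each case, \eqref{eq:ex} holds with $x_{22}>0$ and $\det X=0$. Hence $L$ has the $Q$-property.
\end{example}

\begin{thebibliography}{99}
\bibitem{Bal} R. Balaji, Characterization of $Q$-property for multiplicative transformations in semidefinite linear complementarity problems, preprint (cited from memory).
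\bibitem{BP} R. Balaji and T. Parthasarathy, The $Q$-property of a multiplicative transformation in semidefinite linear complementarity problems, \emph{Electron. J. Linear Algebra} 16, 419--428, 2007.
\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, Berlin, 1998.
\bibitem{CPS} R.W. Cottle, J.-S. Pang and R.E. Stone, \emph{The Linear Complementarity Problem}, Academic Press, Boston, 1992.
\bibitem{FK} J. Faraut and A. Kor\'anyi, \emph{Analysis on Symmetric Cones}, Oxford University Press, Oxford, 1994.
\bibitem{GS} M.S. Gowda and R. Sznajder, Some global uniqueness and solvability results for linear complementarity problems over symmetric cones, \emph{SIAM J. Optim.} 18, 461--481, 2007.
\bibitem{Kar} S. Karamardian, An existence theorem for the complementarity problem, \emph{J. Optim. Theory Appl.} 19, 227--232, 1976.
\bibitem{MM} M. Malik and S.R. Mohan, On $Q$ and $R_0$ properties of a quadratic representation in linear complementarity problems over the second-order cone, \emph{Linear Algebra Appl.} 397, 85--97, 2005.
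\bibitem{MB} S. Mondal and R. Balaji, Characterization of $Q$-property for cone automorphisms in second-order cone linear complementarity problems, \emph{Linear Multilinear Algebra} (cited from memory).
\bibitem{MP} G.S.R. Murthy and T. Parthasarathy, Some properties of fully semimonotone $Q_0$-matrices, \emph{SIAM J. Matrix Anal. Appl.} 16, 1268--1286, 1995.
\bibitem{Mur} K.G. Murty, On the number of solutions to the complementarity problem and spanning properties of complementary cones, \emph{Linear Algebra Appl.} 5, 65--108, 1972.
\bibitem{PSS} T. Parthasarathy, D. Sampangi Raman and B. Sriparna, Relationship between strong monotonicity property, $P_2$-property, and the GUS-property in semidefinite linear complementarity problems, \emph{Math. Oper. Res.} 27, 326--331, 2002.
\bibitem{PGS} S. Pratihar, M.S. Gowda and K.C. Sivakumar, Linear complementarity properties of some classes of banded matrices, arXiv:2603.10322, 2026.
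\bibitem{Siv} K.C. Sivakumar, A complementarity property of rank-one multiplicative maps, arXiv:2609.37197, 2026.
\end{thebibliography}

\end{document}
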